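\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\section}{\sffamily\Large\bfseries}{\thesection.}{1em}{}
\titleformat{\subsection}{\sffamily\large\bfseries}{\thesubsection.}{1em}{}
\newtheoremstyle{sfstyle}{\topsep}{\topsep}{\itshape}{}{\sffamily\bfseries}{.}{1em}{}
\theoremstyle{sfstyle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\be{{\mathbf e}}
\def\bX{{\mathbf X}}
\def\bx{{\mathbf x}}
\def\bZ{{\mathbf Z}}
\def\bz{{\mathbf z}}
\def\sE{{\mathsf E}}
\def\sP{{\mathsf P}}
\def\Var{{\mathsf{Var}}}
\def\bbR{{\mathbb R}}
\def\bbG{{\mathbb G}}
\def\sone{\mathds{1}}
\def\set{{\mathcal E}}

\title{\sffamily\bfseries A Short Proof of Vanishing Relative Error for\\ Distributionally Robust Importance Sampling}
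\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally Robust Importance Sampling (DRIS), due to Ahn, Chen, and Zheng, estimates the largest probability of a convex rare-event set over a 2-Wasserstein ball around the standard normal law. Their main theorem bounds its relative error by a quantity that vanishes as the distance $r$ from the set to the origin grows. We prove this theorem from two elementary bounds on the distance to the set and dominated convergence. The argument is the same in every dimension, and it replaces their upper bound by an exact limit: the relative error is asymptotic to $1/(r\sqrt{\log r})$, whatever the set, the dimension, and the radius of the ball. We also shorten the proof of the accompanying central limit theorem.
\end{abstract}

\section{Introduction}
The probability of a rare event can be very sensitive to the model used to compute it. One safeguard is to report its largest value over all models near a nominal one. When nearness is measured by optimal transport, \citet{BM2019} showed that this largest value is the nominal probability of a neighborhood of the target set, whose radius solves a scalar equation.

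For a Gaussian nominal model and a convex target, \citet{ACZ2026} introduced \emph{Distributionally Robust Importance Sampling (DRIS)}, which builds on the sampler of \citet{AZ2023} and estimates the radius and the probability from the same draws. Let $r$ be the distance from the target to the origin, $u_r$ the radius, $p_r$ the worst-case probability, and $\sigma_r^2$ the asymptotic variance of DRIS. Their main result (their Theorem~3) is
\begin{equation}\label{eq:ACZ}
\limsup_{r\to\infty}\,r^2(r-u_r)^2\,\frac{\sigma_r^2}{p_r^2}<\infty.
\end{equation}
Their proof, the only one we know of, bounds $\sigma_r^2$ by the Cauchy--Schwarz inequality and integration by parts, and bounds $p_r$ below by a multiple of $r^{-2}$. To compare the two bounds, it needs the Gaussian density at $r-u_r$ to be controlled up to a constant factor. This takes a chi-squared representation, polar coordinates, an angular cutoff, and further integrations by parts, with dimension one treated separately.

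In technique, our argument belongs to the classical practice of rescaling a Gaussian integral near the most likely point of the event \citep{Breitung1984}. \citet{LRSS2026} and \citet{WKT2026} recently used such coordinates to analyze proposals that, like DRIS, are exponential in the normal direction and Gaussian in the others. They consider a known distribution and a smooth boundary. No smoothness is needed here, because the neighborhood is trapped between a large ball and a half-space tangent to it. Both inclusions are already used by \citet{ACZ2026}, inside their integral estimates.

Our contribution is to apply these inclusions to a single draw, before integrating. After rescaling, the random variable whose variance is $\sigma_r^2$ lies between $0$ and $2Y$ and converges to $2Y$, where $Y$ is the exponential variable drawn by the algorithm. The Gaussian density at $r-u_r$ is a common factor of $\sigma_r$ and $p_r$, so it cancels and never has to be estimated. Dominated convergence then shows that the expression in \eqref{eq:ACZ} tends to $\Var(2Y)=4$.

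The whole proof of \eqref{eq:ACZ} consists of the proofs of Lemma~\ref{lem:u} and Theorem~\ref{thm:vre}. For completeness we also prove the duality formula for $p_r$ and the central limit theorem that identifies $\sigma_r^2$ as the asymptotic variance. The latter is not used in the proof of \eqref{eq:ACZ}.

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:prelim} treats the radius $u_r$. Section~\ref{sec:main} recalls DRIS and states the results, and Section~\ref{sec:conclude} comments on their scope. The proofs are in Appendix~\ref{app:main}; Appendix~\ref{app:lemma} serves only the central limit theorem.

\section{Problem Formulation}\label{sec:problem}
Fix $n\geq1$ and $\delta>0$. Let $\sP_0$ be the standard normal law on $\bbR^n$, with expectation $\sE_0$, and let $\set\subset\bbR^n$ be a nonempty closed convex set with $\mathbf 0\notin\set$. Rotate the coordinates so that the point $\bx^*$ of $\set$ nearest the origin is a positive multiple of $\be_1=(1,0,\ldots,0)$. For $r>0$, put
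\[
\set_r=\frac{r}{\|\bx^*\|}\,\set,\qquad
p_r=\sup\big\{\sP(\bX\in\set_r):\mathcal W_2(\sP_0,\sP)\leq\delta\big\},
\]
where $\mathcal W_2(\sP_0,\sP)^2$ is the infimum of the mean of $\|\bX-\bX'\|^2$ over couplings of $\bX\sim\sP_0$ and $\bX'\sim\sP$.

Write $d_r(\bx)$ for the Euclidean distance from $\bx$ to $\set_r$. The projection of the origin onto the convex set $\set_r$ is $r\be_1$, so $r\be_1\in\set_r\subseteq\{\bx:x_1\geq r\}$. Therefore
\begin{equation}\label{eq:sandwich}
r-x_1\;\leq\; d_r(\bx)\;\leq\;\|\bx-r\be_1\|\qquad\text{for all }\bx\in\bbR^n.
\end{equation}

Suppose that the error of an $N$-sample estimator of $p_r$, multiplied by $\sqrt N$, converges in law to $\mathcal N(0,\sigma_r^2)$ for every large $r$. The estimator has \emph{vanishing relative error} if $\sigma_r/p_r\to0$ as $r\to\infty$. Below, $\phi$ is the univariate standard normal density, $t^+=\max\{t,0\}$, and $\sE[V;A]=\sE[V\sone\{A\}]$. For functions of $r$, the symbol $\sim$ means that their ratio tends to one.

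\section{Preliminaries}\label{sec:prelim}
{\sffamily\bfseries Strong duality.} For $u\geq0$, define
\[
h_r(u)=\sE_0[d_r(\bX)^2;d_r(\bX)\leq u],\qquad q_r(u)=\sP_0(d_r(\bX)\leq u).
\]
For $u>0$, the level set $\{d_r=u\}$ lies in the boundary of the convex set $\{d_r<u\}$ and is thus Lebesgue-null. For $0\leq s<t$, the set $\{s<d_r<t\}$ is open and nonempty. Hence $h_r$ is continuous and strictly increasing. It starts at $0$, and its limit at infinity is $\sE_0[d_r(\bX)^2]\geq(\sE_0[d_r(\bX)])^2\geq r^2$ by \eqref{eq:sandwich}. So for $r>\delta$ there is a unique $u_r>0$ with
\[
h_r(u_r)=\delta^2.
\]
The following formula is a special case of the duality of \citet{BM2019}.

\begin{lemma}[Worst-Case Probability]\label{lem:dual}
For $r>\delta$, we have $p_r=q_r(u_r)$.
\end{lemma}

{\sffamily\bfseries Location of the radius.} We need only two qualitative facts about $u_r$. Both appear in \citet{ACZ2026}; we derive them directly from \eqref{eq:sandwich}.

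\begin{lemma}[Asymptotic Behavior of $u_r$]\label{lem:u}
As $r\to\infty$, we have $u_r/r\to1$ and $r-u_r\to\infty$.
\end{lemma}

Thus the neighborhood $\{d_r\leq u_r\}$ recedes from the origin, while its radius grows much faster than its distance to the origin. This is why the sampler will be unable to tell it from a half-space.

\section{Main Algorithm and Results}\label{sec:main}
\subsection{DRIS Algorithm}
We recall the estimator of \citet{ACZ2026}, leaving its dependence on $r$ implicit. Let $\bZ=(Y,X_2,\ldots,X_n)$ have independent coordinates, with $Y$ standard exponential and the others standard normal. The symbols $\sE$ and $\Var$ refer to this law, which does not depend on $r$. For $u\in[0,r)$ and $\bz\in(0,\infty)\times\bbR^{n-1}$, let
\begin{gather*}
f_u(\bz)=\Big(r-u+\frac{z_1}{r-u},z_2,\ldots,z_n\Big),\qquad
L_u(\bz)=\frac{\phi(r-u)}{r-u}\exp\Big(-\frac{z_1^2}{2(r-u)^2}\Big),\\
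D_u(\bz)=d_r(f_u(\bz)),\qquad
P(\bz,u)=L_u(\bz)\sone\{D_u(\bz)\leq u\},\qquad
H(\bz,u)=D_u(\bz)^2P(\bz,u).
\end{gather*}
The law of $f_u(\bZ)$ has support $\{x_1\geq r-u\}$, which contains $\{d_r\leq u\}$ by \eqref{eq:sandwich}. The ratio of the density of $\sP_0$ to the density of this law, at the point $f_u(\bz)$, is $L_u(\bz)$. Consequently,
\begin{equation}\label{eq:unbiased}
q_r(u)=\sE[P(\bZ,u)],\qquad h_r(u)=\sE[H(\bZ,u)].
\end{equation}
Given independent copies $\bZ_1,\ldots,\bZ_N$ of $\bZ$, DRIS proceeds as follows.
\begin{enumerate}[label=(\roman*)]
\item Form $\widehat h_N(u)=N^{-1}\sum_{i}H(\bZ_i,u)$ and $\widehat p_N(u)=N^{-1}\sum_{i}P(\bZ_i,u)$.
\item Find $\widehat u_N=\inf\{u\in[0,r):\widehat h_N(u)>\delta^2\}$, taking $r/2$, say, if the set is empty.
\item Return $\widehat p_N(\widehat u_N)$.
\end{enumerate}

\subsection{Efficiency of DRIS}
Whenever $u_r<r$, and so for all large $r$ by Lemma~\ref{lem:u}, define
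\[
\sigma_r^2=\Var\Big(P(\bZ,u_r)-\frac{H(\bZ,u_r)}{u_r^2}\Big)
=\Var\bigg(L_{u_r}(\bZ)\Big(1-\frac{D_{u_r}(\bZ)^2}{u_r^2}\Big)^+\bigg).
\]
This is the quantity in \eqref{eq:ACZ}. Its meaning comes from the next statement, which is Theorem~2 of \citet{ACZ2026} without their assumption that $\widehat u_N$ stays in a compact subinterval of $(0,r)$.

\begin{theorem}[Central Limit Theorem]\label{thm:clt}
If $r>\delta$ and $u_r<r$, then $\sqrt N(\widehat p_N(\widehat u_N)-p_r)$ converges in law to $\mathcal N(0,\sigma_r^2)$ as $N\to\infty$.
\end{theorem}

We now state the main theorem, which contains \eqref{eq:ACZ}.

\begin{theorem}[Vanishing Relative Error]\label{thm:vre}
For every $\delta>0$,
\[
\lim_{r\to\infty}r^2(r-u_r)^2\,\frac{\sigma_r^2}{p_r^2}=4.
\]
\end{theorem}

By Lemma~\ref{lem:u}, DRIS therefore has vanishing relative error, and the rate in \eqref{eq:ACZ} is exact for every target set. The same computation expresses this rate in terms of $r$ alone.

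\begin{corollary}[Explicit Rates]\label{cor:rates}
As $r\to\infty$,
\[
p_r\sim\frac{\delta^2}{r^2},\qquad r-u_r\sim2\sqrt{\log r},\qquad\frac{\sigma_r}{p_r}\sim\frac1{r\sqrt{\log r}}.
\]
\end{corollary}

The first relation sharpens the bound $\liminf_{r\to\infty}r^2p_r\geq\delta^2$ in Theorem~1 of \citet{ACZ2026}. That bound is an input to their proof of \eqref{eq:ACZ} and a by-product of ours.

\section{Concluding Remarks}\label{sec:conclude}
To first order, the relative error of DRIS is governed by the exponential coordinate of the sample alone. The shape of the target and the other $n-1$ coordinates enter only through an error term that tends to zero, which explains why the limit in Theorem~\ref{thm:vre} is universal.

The proofs of Lemmas~\ref{lem:dual} and~\ref{lem:u} and of Theorem~\ref{thm:vre} apply unchanged to any closed sets with $r\be_1\in\set_r\subseteq\{x_1\geq r\}$, convex or not, and any roots $u_r$ of $h_r(u)=\delta^2$. Our proof of Theorem~\ref{thm:clt} makes further use of convexity, and we do not claim that theorem for nonconvex targets.

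\appendix
\section{Proofs of the Theoretical Results}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
For all $\bx,\bx'\in\bbR^n$,
\[
\sone\{\bx'\in\set_r\}\leq\Big(1-\frac{d_r(\bx)^2}{u_r^2}\Big)^++\frac{\|\bx-\bx'\|^2}{u_r^2}.
\]
Suppose $\mathcal W_2(\sP_0,\sP)\leq\delta$. Integrating and taking the infimum over couplings gives $\sP(\bX\in\set_r)\leq q_r(u_r)-h_r(u_r)/u_r^2+\delta^2/u_r^2=q_r(u_r)$. Equality is attained by moving each point of $\{d_r\leq u_r\}$ to a nearest point of $\set_r$, which costs $h_r(u_r)=\delta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:u}]
Fix $\varepsilon\in(0,1)$ and $M>0$, and let $B$ be the unit ball centered at $(M+1)\be_1$. By \eqref{eq:sandwich}, $d_r(\bx)\leq(1-\varepsilon)r$ forces $x_1\geq\varepsilon r$, and $r-M-2\leq d_r\leq r-M$ on $B$ once $r\geq M+2$. Hence
\[
h_r((1-\varepsilon)r)\leq r^2\,\sP_0(X_1\geq\varepsilon r)\to0,\qquad
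h_r(r-M)\geq(r-M-2)^2\,\sP_0(\bX\in B)\to\infty.
\]
Since $h_r$ is increasing and $h_r(u_r)=\delta^2$, we get $(1-\varepsilon)r<u_r<r-M$ for all large $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We keep the empirical-process outline of \citet{ACZ2026}. Lemma~\ref{lem:interval} replaces their Vapnik--Chervonenkis argument. We also use their comparison of the increments of $h_r$ and $q_r$ directly, so that neither function has to be shown differentiable.

Fix $v\in(u_r,r)$ and let $\Theta=[0,v]$. For $u\in\Theta$, we have $0\leq L_u\leq C$ and $0\leq H(\cdot,u)\leq Cu^2$, where $C=1/(r-v)$. The second bound gives $\widehat u_N>0$. The law of large numbers for $\widehat h_N((u_r+v)/2)$ gives $\widehat u_N<v$ with probability tending to one, and we argue on the event that $\widehat h_N((u_r+v)/2)>\delta^2$. By Lemma~\ref{lem:interval}, there are measurable functions $\alpha,\beta$ such that
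\[
\sone\{D_u(\bz)\leq u\}=\sone\{\alpha(\bz)\leq u\}\,\sone\{-\beta(\bz)\leq-u\}\qquad(u\in\Theta);
\]
we take $\alpha=\beta=-1$ where the interval is empty. Since $f_u(\bZ)$ has a density and $\{d_r=u\}$ is null,
\begin{equation}\label{eq:null}
D_u(\bZ)\neq u\quad\text{almost surely, for each fixed }u\in(0,v).
\end{equation}

\emph{Step 1: Donsker classes.} The functions $L_u(\bz)$ and $\min\{D_u(\bz),r\}^2$ are uniformly bounded, and they are Lipschitz in $u\in\Theta$ with constant at most a fixed multiple of $1+z_1^2$. Both $P(\cdot,u)$ and $H(\cdot,u)$ are products of factors chosen from these two functions and the two indicators above. By Lemma~\ref{lem:donsker}(a)--(c), they form Donsker classes as $u$ ranges over $\Theta$. By \eqref{eq:null}, $P(\bZ,\cdot)$ and $H(\bZ,\cdot)$ are almost surely continuous at $u_r$. Being bounded, they are also continuous there in $L^2$.

\emph{Step 2: The root equation.} An endpoint $\alpha(\bz)$ or $\beta(\bz)$ lying in $(0,v)$ solves $D_u(\bz)=u$. By \eqref{eq:null} and independence, almost surely no point of $(0,v)$ is an endpoint for two different samples. Thus at most one summand of $\widehat h_N$ is discontinuous at $\widehat u_N$, and the oscillation of $\widehat h_N$ there is at most $Cv^2/N$. Every neighborhood of $\widehat u_N$ contains points with $\widehat h_N\leq\delta^2$ and points with $\widehat h_N>\delta^2$. Therefore $|\widehat h_N(\widehat u_N)-\delta^2|\leq Cv^2/N$. With $\bbG_N$ as in Lemma~\ref{lem:donsker}, this reads
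\begin{equation}\label{eq:root}
\sqrt N\big(h_r(\widehat u_N)-\delta^2\big)=-\bbG_NH(\cdot,\widehat u_N)+O(N^{-1/2}).
\end{equation}
The right side is $O_P(1)$ by Step~1. As $h_r$ is strictly increasing, $\widehat u_N\to u_r$ in probability.

\emph{Step 3: Linearization.} For $0\leq s<t$, the definitions give
\[
s^2\big(q_r(t)-q_r(s)\big)\leq h_r(t)-h_r(s)\leq t^2\big(q_r(t)-q_r(s)\big).
\]
Hence $q_r(\widehat u_N)-p_r=(h_r(\widehat u_N)-\delta^2)/\tau_N^2$ for some $\tau_N$ between $\widehat u_N$ and $u_r$. By \eqref{eq:root} and Lemma~\ref{lem:donsker}(d),
\begin{align*}
\sqrt N\big(\widehat p_N(\widehat u_N)-p_r\big)
&=\bbG_NP(\cdot,\widehat u_N)-\tau_N^{-2}\,\bbG_NH(\cdot,\widehat u_N)+o_P(1)\\
&=\bbG_N\big(P(\cdot,u_r)-u_r^{-2}H(\cdot,u_r)\big)+o_P(1).
\end{align*}
The classical central limit theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vre}]
Write $u=u_r$, $a=r-u_r$, and $D=D_u(\bZ)$. By Lemma~\ref{lem:u}, $a\to\infty$, $u\sim r$, and $a/u\to0$. For $r$ so large that $a>0$, set
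\[
c=\frac{\phi(a)}a,\qquad W=e^{-Y^2/(2a^2)},\qquad T=\frac au\,(u^2-D^2).
\]
Then $L_u(\bZ)=cW$ and $1-D^2/u^2=T/(au)$. So Lemma~\ref{lem:dual}, \eqref{eq:unbiased}, and the definition of $\sigma_r^2$ give
\begin{equation}\label{eq:scaled}
p_r=c\,\sE[W;T\geq0],\qquad\sigma_r^2=\frac{c^2}{a^2u^2}\,\Var(WT^+).
\end{equation}

Let $S=X_2^2+\cdots+X_n^2$, with $S=0$ if $n=1$. At the point $f_u(\bZ)$, the bounds \eqref{eq:sandwich} say that $u-D\leq Y/a$ and $D^2\leq(u-Y/a)^2+S$. Since $u^2-D^2\leq2u(u-D)$, they yield
\[
2Y-\frac{Y^2}{au}-\frac au\,S\;\leq\;T\;\leq\;2Y.
\]
Thus $T\to2Y>0$ and $W\to1$ almost surely as $r\to\infty$, while $0\leq W\leq1$ and $0\leq WT^+\leq2Y$. Because $\sE[Y^2]<\infty$, dominated convergence gives
\[
u^2a^2\,\frac{\sigma_r^2}{p_r^2}=\frac{\Var(WT^+)}{\sE[W;T\geq0]^2}\longrightarrow\frac{\Var(2Y)}{1}=4.
\]
As $u\sim r$, this is the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
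Keep the notation of the last proof, which shows through \eqref{eq:scaled} that $p_r\sim c$. By \eqref{eq:unbiased},
\[
0\leq p_r-\frac{\delta^2}{u^2}=\frac c{au}\,\sE[WT^+]\leq\frac{2c}{au}=o(c).
\]
Hence $\phi(a)/a\sim p_r\sim\delta^2/r^2$. Taking logarithms gives $a^2/2+\log a=2\log r+O(1)$, so $a\sim2\sqrt{\log r}$. Finally, $\sigma_r/p_r\sim2/(ra)$ by Theorem~\ref{thm:vre}.
\end{proof}

\section{Technical Lemmas}\label{app:lemma}
Here $\Theta=[0,v]$ with $0<v<r$. The first lemma refines Lemma~3 of \citet{ACZ2026}, which bounds by two the number of zero-crossings of $u\mapsto D_u(\bz)-u$.

\begin{lemma}\label{lem:interval}
For each $\bz$, the set $I(\bz)=\{u\in\Theta:D_u(\bz)\leq u\}$ is empty or a closed interval. Its endpoints are measurable in $\bz$.
\end{lemma}
\begin{proof}
The function $\chi(t)=t+d_r(t,z_2,\ldots,z_n)$ is convex and nondecreasing, because $d_r$ is convex and $1$-Lipschitz. In terms of $b=1/(r-u)$, which increases with $u$,
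\[
D_u(\bz)-u=\chi(1/b+z_1b)-z_1b-r.
\]
The right side is convex and continuous in $b>0$, which proves the first claim. The second holds because $(\bz,u)\mapsto D_u(\bz)$ is continuous, so that $\{\bz:I(\bz)\cap J\neq\emptyset\}$ is relatively closed for every compact $J\subseteq\Theta$.
\end{proof}

The second lemma collects textbook facts from \citet[Theorems~19.3 and~19.5, Examples~19.7 and~19.20, and Lemma~19.24]{vdV1998}.

\begin{lemma}\label{lem:donsker}
Let $\bbG_Ng=N^{-1/2}\sum_{i=1}^N(g(\bZ_i)-\sE[g(\bZ)])$. Call a class $\mathcal F$ of measurable functions Donsker if $\bbG_N$ converges in law to a tight limit in $\ell^\infty(\mathcal F)$.
\begin{enumerate}[label=(\alph*)]
\item For any measurable real function $\alpha$, the class $\{\sone\{\alpha\leq t\}:t\in\bbR\}$ is Donsker.
\item A uniformly bounded class $\{g_u:u\in\Theta\}$ is Donsker if $|g_u(\bz)-g_w(\bz)|\leq m(\bz)|u-w|$ for all $u,w,\bz$, where $\sE[m(\bZ)^2]<\infty$.
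\item If $\mathcal F_1$ and $\mathcal F_2$ are uniformly bounded Donsker classes, then every subclass of $\{g_1g_2:g_1\in\mathcal F_1,\,g_2\in\mathcal F_2\}$ is Donsker.
\item If $\{g_u:u\in\Theta\}$ is Donsker, then $\sup_u|\bbG_Ng_u|=O_P(1)$. If also $u\mapsto g_u(\bZ)$ is continuous in $L^2$ at $w$, and random points $w_N\in\Theta$ tend to $w$ in probability, then $\bbG_Ng_{w_N}=\bbG_Ng_w+o_P(1)$.
\end{enumerate}
\end{lemma}

\end{document}
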